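\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\tb}{\overline{\theta}}

\title[A Short Analysis of Projected Gradient Descent for PINNs]{A Short Proof of the Non-Asymptotic Bound for Projected Gradient Descent for Physics-Informed Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the optimization guarantee of Nie{\ss}en and M\"uller for shallow physics-informed neural networks trained by projected gradient descent on the Poisson equation. The proof follows a single quantity: the tangent plane of the residual at the current weights, evaluated at fixed reference weights. One differentiation shows that this quantity is almost constant, which replaces all linearization estimates. It also enters the loss bound only through its square. After $T$ steps at width $m$, the average loss is therefore $\mathcal O(1/\sqrt T+\log(m)/m+\eps_p^2)$, where $\eps_p$ is an approximation error. This implies the original bound $\mathcal O(1/\sqrt T+1/\sqrt m+\eps_p)$ and holds for all choices of integration points simultaneously.
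\end{abstract}

\maketitle

\section{Introduction}

A partial differential equation can be solved numerically by minimizing its squared residual over a parametric class of functions. Physics-informed neural networks (PINNs) do this with a neural network and a gradient method \cite{Raissi}. The objective is not convex, and it changes whenever new integration points are drawn, so it is not obvious that training makes it small.

For the Poisson equation, Nie{\ss}en and M\"uller \cite[Theorem~6]{NM} bounded the average loss of projected gradient descent by $\mathcal O(1/\sqrt T+1/\sqrt m+\eps_p)$, with no condition linking the width to the number of integration points. Their proof compares the network with its linearization at the initial weights. It uses a priori bounds on the network, a linearization lemma, a lemma on the variation of the gradients, an approximation lemma and a splitting of the drift into six terms. Each of these is treated once in the interior and once on the boundary. We show that most of this can be dropped.

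\subsubsection*{Contributions}
We keep the reference weights $\tb$ and the potential $\norm{\theta-\tb}^2$ of \cite{NM}. For the residual $r_x(\theta)$ at an interior or boundary point $x$, we study
\[
e_x(\theta)=r_x(\theta)+\ip{\nabla r_x(\theta)}{\tb-\theta}.
\]
\begin{itemize}
\item The first-order terms in $\nabla e_x$ cancel, so $e_x$ stays close to its initial value, see Lemma~\ref{lem:tangent}. This computation takes the place of \cite[Lemmas~4 and~12]{NM} and of the six-term splitting. A bound on $e_x$ also bounds the residual, so no a priori estimate of the network or its Laplacian is needed.
\item The drift is controlled by $2r_x(r_x-e_x)\ge r_x^2-e_x^2$, which squares every error. Hoeffding's inequality on a fixed grid is then accurate enough to cover all integration points at once.
\item The outcome, Theorem~\ref{thm:main}, contains \cite[Theorem~6]{NM} and improves its dependence on $m$ and $\eps_p$. The generalization estimates in \cite[Section~4]{NM} are a separate matter and are not treated here.
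\end{itemize}

\subsubsection*{Related works}
Convergence of over-parameterized PINNs on a fixed set of points is proved in \cite{LuoYang,GaoGuNg}. Zeng and Gu \cite{ZengGu} obtain a width requirement independent of the sample size for cubic ReLU networks. They couple the network to a linearized one and assume that the iterates stay bounded.

The closest general argument is that of Chen, Minasyan, Lee and Hazan \cite[Section~4]{Chen} for online learning with two-layer networks, which builds on \cite{GaoCai}. They prove that the losses are nearly convex, derive a regret bound, and then approximate the target uniformly by an actual network. A linearization error is paid in the first and in the last step, and all errors enter to the first power. We need neither near convexity nor the network at $\tb$, and we can afford a uniform concentration bound that loses a logarithm.

The individual devices below are known. Telescoping the squared distance is the standard analysis of online gradient descent \cite{Zinkevich}. Reference weights built from a transport mapping come from \cite{RahimiRecht,JTX,JT}. Ji and Telgarsky \cite{JT} already evaluate such weights with the features of the current iterate, for ReLU networks and the logistic loss. For least squares, an expression of the form $r(r-e)$ drives the analysis of the nonlinear Landweber iteration \cite{HNS} and the worst-case analysis of linear regression \cite{CLW}. The small Hessian of wide networks is emphasized in \cite{LZB}, and differentiating in the base point is a textbook way to prove Taylor's theorem. Our contribution is to combine these so that one estimate carries the proof.

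\subsubsection*{Notation}
We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\norm{g}_{\infty(A)}=\sup_A\abs g$. The weights $\theta=(\theta_1,\dots,\theta_m)$ are regarded as a vector in $\R^{md}$. The symbols $\nabla$ and $\nabla^2$ always act on weights, while $\Delta$ acts on the space variable.

\section{Preliminaries on Physics-Informed Neural Networks}\label{sec:prelim}

We recall the setting of \cite{NM}. Let $\Omega\subset\R^d$ be a bounded $C^{2,\beta}$ domain, let $c_\Omega=\sup_{x\in\Omega}\norm x$, and let $f\in C^\beta(\Omega)$ with $\beta>0$. We denote by $u^*\in C^{2,\beta}(\Omega)\cap C(\overline\Omega)$ the solution of
\[
-\Delta u=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega.
\]

\subsubsection*{Physics-informed neural networks (PINNs)}
An integration set $S$ consists of points $x_1,\dots,x_{b_\Omega}\in\Omega$ and $y_1,\dots,y_{b_{\partial\Omega}}\in\partial\Omega$. For a penalty $\lambda>0$, the empirical loss of a model $F(\cdot\,;\theta)$ is
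\begin{equation}\label{eq:loss}
E_S(\theta)=\frac1{b_\Omega}\sum_{j=1}^{b_\Omega}\bigl(\Delta F(x_j;\theta)+f(x_j)\bigr)^2+\frac{\lambda}{b_{\partial\Omega}}\sum_{j=1}^{b_{\partial\Omega}}F(y_j;\theta)^2 .
\end{equation}
To treat both sums together, we define for $x\in\overline\Omega$
\[
Lu(x)=\begin{cases}\Delta u(x),&x\in\Omega,\\ u(x),&x\in\partial\Omega,\end{cases}
\qquad\qquad r_x(\theta)=LF(x;\theta)-Lu^*(x).
\]
Then $E_S$ is a linear combination of functions $r_x^2$, with positive coefficients of total mass $\Lambda\coloneqq1+\lambda$. This is all we use about $S$.

\subsubsection*{Neural network model and training algorithm}
The width $m\ge2$ is even, and
\[
F(x;\theta)=\sum_{i=1}^m c_i\,\sigma(\theta_i^Tx).
\]
For $i\le m/2$, we independently draw $\theta_i(0)$ from $\mathcal N_a$, the standard normal distribution conditioned on $[-a,a]^d$, and $c_i$ uniformly from $\{\pm1/\sqrt m\}$. The other half is given by $\theta_{i+m/2}(0)=\theta_i(0)$ and $c_{i+m/2}=-c_i$, so that $F(\cdot\,;\theta(0))=0$. The $c_i$ are not trained. Given a radius $p>0$, a step size $\eta>0$ and integration sets $S_0,S_1,\dots$, the algorithm is
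\begin{equation}\label{eq:pgd}
\theta(t+1)=\pi_B\bigl(\theta(t)-\eta\nabla E_{S_t}(\theta(t))\bigr),\qquad
B=\Bigl\{\theta:\max_i\norm{\theta_i-\theta_i(0)}\le\tfrac p{\sqrt m}\Bigr\},
\end{equation}
where $\pi_B$ is the Euclidean projection. As $B$ is a product of balls, $\pi_B$ acts on each neuron separately, so \eqref{eq:pgd} is \cite[Algorithm~1]{NM}. The set $B$ is convex, and each of its points is within distance $p$ of $\theta(0)$.

\section{Optimization Guarantee for Projected GD for PINNs}

We first introduce the reference weights, then estimate $e_x$, and finally deduce the bound on the loss. The tools are the mean value inequality, Hoeffding's inequality and the nonexpansiveness of $\pi_B$.

\subsection{Neural Tangent Features and Reference Weights}

\begin{assumption}\label{ass}
The activation $\sigma$ is smooth, and $\abs{\sigma^{(k)}}\le\sigma_k$ on $\R$ for $1\le k\le4$, with constants $\sigma_k>0$.
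\end{assumption}

Applying $L$ to a single neuron $x\mapsto\sigma(w^Tx)$ gives
\[
\phi_x(w)=\begin{cases}\norm w^2\sigma''(w^Tx),&x\in\Omega,\\ \sigma(w^Tx),&x\in\partial\Omega,\end{cases}
\qquad\text{so that}\qquad r_x(\theta)=\sum_{i=1}^mc_i\phi_x(\theta_i)-Lu^*(x).
\]
Set $R=1+ad+p+c_\Omega$ and $K=4R^4(\sigma_1+\sigma_2+\sigma_3+\sigma_4)$. For $\norm w\le R$, the product rule gives
\begin{equation}\label{eq:phi}
\norm{\nabla\phi_x(w)}\le K,\qquad\norm{\nabla^2\phi_x(w)}\le K,\qquad\norm{\nabla\phi_x(w)-\nabla\phi_{x'}(w)}\le K\norm{x-x'},
\end{equation}
where $x,x'$ both lie in $\Omega$ or both lie in $\partial\Omega$. The derivatives are listed in the appendix. Every $\theta\in B$ has $\norm{\theta_i}\le R$. The gradient of $r_x$ has the blocks $c_i\nabla\phi_x(\theta_i)$, and its Hessian is block diagonal with blocks $c_i\nabla^2\phi_x(\theta_i)$. Hence
\begin{equation}\label{eq:r}
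\norm{\nabla r_x}\le K\qquad\text{and}\qquad\norm{\nabla^2r_x}\le\frac K{\sqrt m}\qquad\text{on }B.
\end{equation}

As in \cite{NM}, let $\mathcal F^p$ be the class of functions
\[
u(x)=\E_{w\sim\mathcal N_a}\bigl[v(w)^Tx\,\sigma'(w^Tx)\bigr]
\]
with a measurable \emph{transport mapping} $v\colon\R^d\to\R^d$ satisfying $\sup_w\norm{v(w)}\le p$, and let
\[
\eps_p=\inf_{u\in\mathcal F^p}\bigl(\norm{u-u^*}_{\infty(\partial\Omega)}+\norm{\Delta u-\Delta u^*}_{\infty(\Omega)}\bigr).
\]
The choice $u=0$ shows that $\eps_p\le\norm f_{\infty(\Omega)}$. Since $v$ and $w$ are bounded, we may differentiate under the expectation. As $x\sigma'(w^Tx)$ is the $w$-gradient of $\sigma(w^Tx)$, this yields
\begin{equation}\label{eq:Lu}
Lu(x)=\E_{w\sim\mathcal N_a}\bigl[v(w)^T\nabla\phi_x(w)\bigr].
\end{equation}
The \emph{reference weights} of $u$ are $\tb_i=\theta_i(0)+c_i\,v(\theta_i(0))$. Note that $\tb\in B$.

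\subsection{Tangent Residual and Sampling Error}

Fix $u\in\mathcal F^p$ with transport mapping $v$ and reference weights $\tb$. We define the \emph{tangent residual}
\begin{equation}\label{eq:e}
e_x(\theta)=r_x(\theta)+\ip{\nabla r_x(\theta)}{\tb-\theta}.
\end{equation}
Because $F(\cdot\,;\theta(0))=0$, $c_i^2=1/m$ and each initial weight occurs twice, its initial value is
\begin{equation}\label{eq:e0}
e_x(\theta(0))=Z_x+L(u-u^*)(x),\qquad Z_x\coloneqq\frac2m\sum_{i=1}^{m/2}v(\theta_i(0))^T\nabla\phi_x(\theta_i(0))-Lu(x).
\end{equation}

\begin{lem}[The tangent residual is almost constant]\label{lem:tangent}
For all $x\in\overline\Omega$ and $\theta\in B$,
\[
\abs{e_x(\theta)-e_x(\theta(0))}\le\frac{2Kp^2}{\sqrt m}.
\]
\end{lem}

\begin{proof}
Differentiating \eqref{eq:e} gives $\nabla e_x(\theta)=\nabla^2r_x(\theta)(\tb-\theta)$. By \eqref{eq:r}, this has norm at most $2Kp/\sqrt m$ on the convex set $B$. Now use $\norm{\theta-\theta(0)}\le p$.
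\end{proof}

By \eqref{eq:Lu}, $Z_x$ is the error of a Monte Carlo average. For $\delta\in(0,1)$ we put
\begin{equation}\label{eq:ell}
\ell=\min\Bigl\{1,\frac{\log(m^{d+1}/\delta)}m\Bigr\},\qquad\text{so that}\quad\frac1m\le\ell\le1.
\end{equation}
The next lemma is Hoeffding's inequality on a grid. Its proof is in the appendix.

\begin{lem}[Sampling error]\label{lem:sampling}
With probability at least $1-2\delta$ over the initialization,
\[
\abs{Z_x}\le2Kp(1+2dc_\Omega)\sqrt\ell\qquad\text{for all }x\in\overline\Omega.
\]
\end{lem}

\subsection{Finite-Time Bound for Projected Gradient Descent}

\begin{thm}[Performance of projected gradient descent]\label{thm:main}
In the setting of Section~\ref{sec:prelim}, let Assumption~\ref{ass} hold. There are $C_1,C_2,C_3>0$, given by polynomials in $a,d,\lambda,c_\Omega,p,\sigma_1,\dots,\sigma_4$, such that for every $\delta\in(0,1)$ the following holds with probability at least $1-2\delta$ over the initialization. For all $T\ge1$, all batch sizes and all integration sets $S_0,\dots,S_{T-1}$, the iterates \eqref{eq:pgd} with $\eta=1/\sqrt T$ satisfy
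\begin{equation}\label{eq:sharp}
\frac1T\sum_{t=0}^{T-1}E_{S_t}(\theta(t))\le\frac{C_1}{\sqrt T}+C_2\,\ell+C_3\,\eps_p^2,
\end{equation}
with $\ell$ as in \eqref{eq:ell}. With $C_2'=(2d+3)C_2$ and $C_3'=C_3\norm f_{\infty(\Omega)}$, they also satisfy
\begin{equation}\label{eq:NM}
\frac1T\sum_{t=0}^{T-1}E_{S_t}(\theta(t))\le\frac{C_1}{\sqrt T}+\frac{C_2'\sqrt{\log\bigl(\max\{b_\Omega,b_{\partial\Omega}\}/\delta\bigr)}}{\sqrt m}+C_3'\,\eps_p .
\end{equation}
\end{thm}

\begin{rem}[Comparison with the original statement]
Inequality \eqref{eq:NM} is \cite[Theorem~6]{NM}. The size of $f$ is not listed among the parameters there, but it enters the constants through the gradient bound \cite[(27)]{NM}. No bound that is linear in $\eps_p$ can avoid it: for $f\equiv s>0$ and $T=1$, the left-hand side equals $s^2$, whereas $\eps_p\le s$. The constants in \eqref{eq:sharp} do not involve $f$, and if $\eps_p\le1$, then \eqref{eq:NM} holds with $C_3'=C_3$.

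The union bound in \cite{NM} runs over one batch, and repeating it for $T$ different batches would put $T$ inside the logarithm. Our event does not depend on the batches. They may therefore change at every step, and may even be chosen from the current weights.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\delta<1/2$. Before drawing the initialization, choose $u\in\mathcal F^p$ with $\abs{L(u-u^*)}\le\eps_p+\sqrt\ell$ on $\overline\Omega$. We work on the event of Lemma~\ref{lem:sampling}. By \eqref{eq:e0}, Lemma~\ref{lem:tangent} and $1/\sqrt m\le\sqrt\ell$,
\begin{equation}\label{eq:rho}
\abs{e_x(\theta)}\le\rho\coloneqq\eps_p+M\sqrt\ell\qquad\text{for all }x\in\overline\Omega,\ \theta\in B,
\end{equation}
where $M=1+2Kp(1+p+2dc_\Omega)$.

\smallskip\noindent\textbf{One point:}
Let $\theta\in B$. By definition, $\ip{\nabla r_x}{\theta-\tb}=r_x-e_x$. In particular, $\abs{r_x}\le\rho+2Kp$ by \eqref{eq:r} and \eqref{eq:rho}. Therefore
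\begin{equation}\label{eq:point}
\ip{\nabla(r_x^2)}{\theta-\tb}=2r_x(r_x-e_x)\ge r_x^2-e_x^2\ge r_x^2-\rho^2,\qquad
\norm{\nabla(r_x^2)}\le2K(\rho+2Kp).
\end{equation}

\smallskip\noindent\textbf{Summing over points and steps:}
Write $D_t=\norm{\theta(t)-\tb}^2$ and $g_t=\nabla E_{S_t}(\theta(t))$. The projection $\pi_B$ is nonexpansive and fixes $\tb$. Using this, and then summing \eqref{eq:point} with the coefficients of \eqref{eq:loss}, we get
\begin{equation}\label{eq:drift}
D_{t+1}\le D_t-2\eta\ip{g_t}{\theta(t)-\tb}+\eta^2\norm{g_t}^2
\le D_t-2\eta\bigl(E_{S_t}(\theta(t))-\Lambda\rho^2\bigr)+\eta^2\norm{g_t}^2
\end{equation}
and $\norm{g_t}^2\le8\Lambda^2K^2(\rho^2+4K^2p^2)$. Since $D_0\le p^2$ and $D_T\ge0$, summation over $t$ gives
\[
\frac1T\sum_{t=0}^{T-1}E_{S_t}(\theta(t))\le\frac{p^2}{2\eta T}+\Lambda\rho^2+4\eta\Lambda^2K^2(\rho^2+4K^2p^2).
\]
As $\eta=1/\sqrt T\le1$ and $\rho^2\le2\eps_p^2+2M^2\ell$, this proves \eqref{eq:sharp} with
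\[
C_1=p^2\bigl(\tfrac12+16\Lambda^2K^4\bigr),\qquad C_3=2\Lambda+8\Lambda^2K^2,\qquad C_2=M^2C_3.
\]

\smallskip\noindent\textbf{The original form:}
From $\log m\le\sqrt m$, $\min\{1,s\}\le\sqrt s$ and $\sqrt{\log(1/\delta)}\ge1/2$ we obtain
\[
\ell\le\frac{d+1+\sqrt{\log(1/\delta)}}{\sqrt m}\le(2d+3)\frac{\sqrt{\log(1/\delta)}}{\sqrt m}.
\]
Together with $\eps_p\le\norm f_{\infty(\Omega)}$, this shows that \eqref{eq:sharp} implies \eqref{eq:NM}.
\end{proof}

\begin{rem}[Constant step size]
The Cauchy--Schwarz inequality and \eqref{eq:r} also give $\norm{g_t}^2\le4\Lambda K^2E_{S_t}(\theta(t))$. If $\eta\le1/(4\Lambda K^2)$, the last term of \eqref{eq:drift} is thus at most $\eta E_{S_t}(\theta(t))$ and can be absorbed, as in the linear case \cite{CLW}. On the same event, the average loss is then at most $p^2/(\eta T)+2\Lambda\rho^2$. For fixed $\eta$ and $\delta$, this is $\mathcal O(1/T+\log(m)/m+\eps_p^2)$.
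\end{rem}

\appendix
\section*{Appendix}

\begin{proof}[Proof of \eqref{eq:phi}]
Let $D_x$ denote the Jacobian in $x$, and evaluate all derivatives of $\sigma$ at $w^Tx$. Then
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|l|l}
&\text{interior}&\text{boundary}\\\hline
\nabla\phi_x&2\sigma''w+\norm w^2\sigma'''x&\sigma'x\\
\nabla^2\phi_x&2\sigma''I+2\sigma'''(wx^T+xw^T)+\norm w^2\sigma^{(4)}xx^T&\sigma''xx^T\\
D_x\nabla\phi_x&\sigma'''(2ww^T+\norm w^2I)+\norm w^2\sigma^{(4)}xw^T&\sigma'I+\sigma''xw^T
\end{array}
\]
Each entry has norm at most $K$ whenever $\norm w,\norm x\le R$. Both formulas for $\phi_x$ make sense on the convex set $\{\norm x\le R\}\supset\overline\Omega$, so the last row gives the Lipschitz bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
By \eqref{eq:phi} and \eqref{eq:Lu}, $Z_x$ is the deviation from its mean of an average of $m/2$ independent variables with values in $[-Kp,Kp]$. In particular $\abs{Z_x}\le2Kp$, which settles the case $\ell=1$.

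Let $\ell<1$. Hoeffding's inequality \cite{Hoeffding} states that an average of $n$ independent variables with values in $[-b,b]$ deviates from its mean by more than $s$ with probability at most $2\exp(-ns^2/(2b^2))$. Thus, for each $x$,
\[
\mathbb P\bigl(\abs{Z_x}>2Kp\sqrt\ell\bigr)\le2e^{-m\ell}=\frac{2\delta}{m^{d+1}}.
\]
Divide $[-c_\Omega,c_\Omega]^d$ into $m^d$ equal cubes. In each cube, select one point of $\Omega$ and one of $\partial\Omega$, whenever such a point exists. There are at most $2m^d\le m^{d+1}$ selected points, so with probability at least $1-2\delta$ we have $\abs{Z_{x'}}\le2Kp\sqrt\ell$ at every selected point $x'$. Any $x\in\overline\Omega$ shares a cube with a selected point $x'$ of the same type, and \eqref{eq:phi} gives
\[
\abs{Z_x-Z_{x'}}\le2Kp\norm{x-x'}\le\frac{4Kp\,c_\Omega\sqrt d}{m}\le4Kp\,d\,c_\Omega\sqrt\ell.\qedhere
\]
\end{proof}

\end{document}
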